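\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\dist}{dist}

\title{On the size of max-plus formulations of the assignment problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The discrete max-plus transportation problem, unlike its classical prototype, need not be solved by a perfect matching. We show that repairing this defect has exponential cost. Every max-plus linear or semidefinite program for the bottleneck assignment problem on $n$ points has size $2^{\Omega(n)}$, whatever auxiliary variables and real coefficients it uses, and size $O(n2^n)$ suffices. Thus the tropical Birkhoff polytope has tropical extension complexity $2^{\Theta(n)}$. Smaller programs fail even for distances in a two-point space. The bound holds for all systems of monotone nonexpansive inequalities in which the right-hand sides have two arguments. Monotone circuits are an acyclic special case, for which the best previous bound was $2^{\Omega(\sqrt n)}$. The main tool is a switching lemma for arbitrary real functions on a product space.
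\end{abstract}

\maketitle

\section{Introduction}

The Birkhoff--von Neumann theorem turns a search through $n!$ bijections into a linear program with $n^2$ variables. This paper determines the price of the same step over the max-plus semiring.

\subsection{Motivation of the problem}
Let $\T:=\R\cup\{-\infty\}$. Barrios, Mayorga and Stepanov~\cite{BMS} study the Monge--Kantorovich problem over $\T$, with $\max$ in place of addition and $+$ in place of multiplication. When both marginals consist of $n$ points of weight zero, a \emph{tropical plan} is a matrix $h\in\T^{n\times n}$ with maximum $0$ in every row and column, and one minimizes
\begin{equation}\label{eq:cost}
\max_{i,j}\,(c_{ij}+h_{ij})
\end{equation}
for a given cost $c\ge0$. A permutation $\sigma$ gives the \emph{perfect matching plan} $h^\sigma$, equal to $0$ at the entries $(i,\sigma(i))$ and to $-\infty$ elsewhere. The best such plan has the \emph{bottleneck cost}
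\[
b(c):=\min_\sigma\max_i c_{i\sigma(i)}.
\]
It is observed in~\cite{BMS} that the minimum over all tropical plans can be smaller than $b(c)$, although for certain random costs the two agree with high probability. When $c$ is a distance, the first quantity is the Hausdorff distance between the two point sets and the second is their $\infty$-Wasserstein distance.

It is $b(c)$ that one obtains by dequantizing the classical problem. Indeed, by the Birkhoff--von Neumann theorem,
\[
b(c)=\lim_{t\downarrow0}\,t\log\min\Big\{\sum_{i,j}e^{c_{ij}/t}\pi_{ij}\colon \pi\text{ bistochastic}\Big\}.
\]
The corresponding set of plans is the \emph{tropical Birkhoff polytope}
\[
\mathcal B_n:=\Big\{\max_\sigma(\lambda_\sigma+h^\sigma)\colon \lambda_\sigma\in\T,\ \max_\sigma\lambda_\sigma=0\Big\}.
\]
One may therefore suspect that the marginal constraints are just a poor description, and that additional inequalities and variables would give a max-plus Kantorovich problem that is both small and exact. We show that there is no such problem.

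\subsection{Max-plus programs with auxiliary variables}
A max-plus affine function has the form $A(z)=\max\{a_0,\max_v(a_v+z_v)\}$ with coefficients in $\T$. A \emph{max-plus linear program} minimizes~\eqref{eq:cost} subject to inequalities $A(z)\le B(z)$ which do not depend on $c$. Here $z$ consists of the entries of $h$ and of any number of auxiliary variables. A \emph{max-plus semidefinite program} may also use the inequalities $2A(z)\le B(z)+B'(z)$, which come from tropical minors of order two~\cite{AGS}. The size of a program is the number of its variables and inequalities.

Over the reals, the least size of an exact program is the subject of the theory of extended formulations~\cite{Yan,FMPTW,Roth}. There the assignment problem is the standard easy case. Exponential bounds are known for tropical circuits solving the assignment problem with additive cost~\cite{JS,HS}. Closest to our question is the monotone complexity of bipartite perfect matching. Raz and Wigderson~\cite{RW} proved the bound $2^{\Omega(n)}$ for formulas. For circuits, Razborov~\cite{Raz} proved $n^{\Omega(\log n)}$, Cavalar, G\"o\"os, Riazanov, Sofronova and Sokolov~\cite{CGRSS} proved $2^{n^{1/3-o(1)}}$, and Rao~\cite{Rao} proved $2^{\Omega(\sqrt n)}$.

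These results do not apply to max-plus programs, whose variables are real and constrain each other cyclically. Feasibility of a max-plus linear system is a mean payoff game~\cite{AGG}, and unrolling such a game into a circuit can take exponentially many rounds.

\subsection{Our contribution}
We work with \emph{nonexpansive systems} (Definition~\ref{def:system}), which include both kinds of programs above. We prove the following, for an absolute constant $\varepsilon>0$.
\begin{itemize}
\item A system of size at most $2^{\varepsilon n}$ that admits all perfect matching plans also admits a matrix supported in $(A\times B)\cup(A^c\times B^c)$ for some sets with $|A|\ge|B|+\varepsilon n$. This is Theorem~\ref{thm:main}.
\item The least size of a max-plus linear or semidefinite program that describes $\mathcal B_n$, or merely has value $b(c)$ for every $c$, is $2^{\Theta(n)}$ (Corollary~\ref{cor:xc}). Relaxations of smaller size do not approximate the $\infty$-Wasserstein distance within any factor (Corollary~\ref{cor:metric}).
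\item Monotone Boolean circuits and monotone real circuits for bipartite perfect matching have size $2^{\Omega(n)}$ (Corollary~\ref{cor:circuits}).
\item Nonexpansiveness cannot be relaxed. With any Lipschitz constant larger than one there is an exact system of size $O(n^2)$ (Remark~\ref{rem:sharp}).
\end{itemize}
Our $\varepsilon$ is extremely small, and we do not try to optimize it.

The proof hides a pigeonhole game on $k$ variables among random matchings and colourings on $n=O(k)$ points, and converts a small system into a strategy for that game. This plan follows the lifting theorem of Garg, G\"o\"os, Kamath and Sokolov~\cite{GGKS}, and the game is a version of the matching game of Ben-Sasson and Galesi~\cite{BG}. In~\cite{GGKS} each variable is encoded by polynomially many points, and the computation is acyclic. Here a switching lemma (Proposition~\ref{prop:switch}) allows a bounded number of points per variable, and a fixed point argument handles the cycles.

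The switching lemma rests on a removal lemma (Lemma~\ref{lem:thick}). It is related to the removal lemma of Friedgut and Regev for product graphs~\cite{FR} and to the compression of decision lists by Lovett, Wu and Zhang~\cite{LWZ}. Its proof is an entropy version of the random separation argument for set pairs~\cite{Bol}, and it uses a common variable in the sense of Wyner~\cite{Wyn}.

\section{Notation and preliminaries}

We write $[n]=\{1,\dots,n\}$. The support of $h\in\T^{n\times n}$ is the set of pairs $(i,j)$ with $h_{ij}>-\infty$. A subset of $[n]^2$ is viewed as a bipartite graph between rows and columns. A \emph{subcube} of $\Z_5^k$ is obtained by fixing some coordinates, and its \emph{codimension} is their number. If $S,S'$ are subcubes, then so is the difference set $S'-S$, and its fixed coordinates are those fixed in both $S$ and $S'$.

Logarithms are natural. On a finite space, $D(\pi\|P)$ is the relative entropy. For random variables $U,V$ we write $D_{V|U}(\pi\|P)$ for the $\pi$-average of the relative entropy between the two conditional laws of $V$ given $U$. Besides the chain rule and convexity we use three standard facts.
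\begin{itemize}
\item \emph{Gibbs' inequality.} For $\varphi\ge0$ one has $\E_\pi\log\varphi\le\log\E_P\varphi+D(\pi\|P)$.
\item \emph{Shearer's inequality}~\cite{CGFS}. Let $P$ be a product measure, and let $J$ be a random set containing each coordinate with probability at most $\theta$. Then the marginals on $J$ satisfy $\E\,D(\pi_J\|P_J)\le\theta D(\pi\|P)$.
\item \emph{Tensorization}~\cite{Rag}. If Markov kernels $T_i$ satisfy $D(T_i\rho\|T_iP_i)\le\theta D(\rho\|P_i)$ for all $\rho$, then so does $\bigotimes T_i$, with reference measure $\bigotimes P_i$.
\end{itemize}
We also use Tarski's theorem~\cite{Tar}, that an order-preserving self-map of a complete lattice has a fixed point. Finally, by the theorems of Hall and of Mendelsohn and Dulmage~\cite{MD}, a vertex set $U$ in a bipartite graph is covered by a matching if every $U'\subset U$ lying on one side has at least $|U'|$ neighbours.

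\section{Nonexpansive systems and their fixed points}

\begin{defn}\label{def:system}
A \emph{gate} is a continuous nondecreasing map $F\colon\T^2\to\T$ such that
\[
F(a+\lambda,b+\lambda)\le F(a,b)+\lambda\quad\text{for all }\lambda\ge0.
\]
A \emph{nonexpansive system} has finitely many variables in $\T$, among them the $n^2$ entries of $h$, and finitely many inequalities, each of the form $z_v\le F(z_u,z_w)$ with $F$ a gate, or $z_v\ge\gamma$ with $\gamma\in\R$. Its \emph{size} is the number of variables and inequalities. It \emph{admits} $h$ if $h$ extends to a solution, and it \emph{accepts} $G\subset[n]^2$ if it admits a matrix supported in $G$. Its \emph{value} at $c$ is the infimum of~\eqref{eq:cost} over the admitted matrices.
\end{defn}

Constants, $a+\gamma$, $\min(a,b)$, $\max(a,b)$, $(a+b)/2$ and $\log(e^a+e^b)$ are gates. To express $A(z)\le B(z)$, introduce a variable $t$, impose $t\le B(z)$ through a binary tree of maxima, and impose $t\ge a_0$ and $z_v\le t-a_v$ for the finite coefficients of $A$. The inequality $2A\le B+B'$ needs one more averaging gate. Thus a max-plus linear or semidefinite program of size $s$ is a nonexpansive system of size $O(s^2)$.

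\begin{example}\label{ex:upper}
Take a variable $z_{J,j}$ for every arc $J\to J\cup\{j\}$ of the lattice of subsets of $[n]$, and impose
\[
\max_jz_{\emptyset,j}=0,\qquad
\max_{j\in J}z_{J\setminus\{j\},j}=\max_{j\notin J}z_{J,j},\qquad
h_{ij}=\max_{|J|=i-1,\ j\notin J}z_{J,j},
\]
the middle equation for all $J\ne\emptyset,[n]$. Every arc then lies on a maximal chain along which $z$ is at least as large as on that arc. Hence the solutions $z$ are exactly the max-plus convex combinations of maximal chains. Since these chains are permutations, the admitted matrices form $\mathcal B_n$. The program is max-plus linear and has size $O(n2^n)$.
\end{example}

Every system of size $s$ has a \emph{normal form}. For each $e\in[n]^2$ add an \emph{input} variable $z_e$ and the inequality $h_e\le z_e$. Add a variable $z_\out$, and replace each $z_v\ge\gamma$ by $z_\out\le z_v-\gamma$. Combine several upper bounds on the same variable by a tree of minima, and give a non-input variable without upper bounds the bound $z_v\le z_v$. We get at most $5s$ variables, and every non-input variable has exactly one inequality
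\begin{equation}\label{eq:normal}
z_v\le F_v(z):=F_v(z_{v_1},z_{v_2}).
\end{equation}
A graph $G$ is accepted if and only if~\eqref{eq:normal} has a solution with $z_\out\ge0$ and $z_e=-\infty$ for $e\notin G$.

Suppose that all perfect matchings are accepted. Choose $L>0$ such that each perfect matching $G$ has such a solution $z^G$ with all entries at most $L$. For $\eta>0$ let $I_\eta:=[-1/\eta,L]$, and let $\langle t\rangle$ be the point of $I_\eta$ nearest to $t\in\T$. For $r=1,2$ define an order-preserving map on vectors with entries in $I_\eta$ by
\[
\Psi^G_r(z)_v:=
\begin{cases}
\langle F_v(z)+r\eta\rangle,& v\text{ is not an input},\\
L,& v=e\in G,\\
-1/\eta,& v=e\notin G.
\end{cases}
\]

\begin{lemma}\label{lem:fixed}
The following hold for all sufficiently small $\eta$.
\begin{enumerate}
\item If $G$ is a perfect matching, every fixed point of $\Psi_1^G$ has $z_\out\ge0$.
\item If $G$ is not accepted, every fixed point of $\Psi_2^G$ has $z_\out<0$.
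\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $z$ be a fixed point, and suppose that $\Delta:=\max_v(z^G_v-z_v)$ is positive and attained at $v$. Then $v$ is not an input. Since $z_v<L$, we have $z_v\ge F_v(z)+\eta$. Hence
\[
z^G_v\le F_v(z^G)\le F_v(z)+\Delta\le z_v+\Delta-\eta,
\]
a contradiction. So $z\ge z^G$.

(2) Otherwise one graph $G$ that is not accepted has fixed points with $z_\out\ge0$ along a sequence $\eta\to0$. A subsequence converges coordinatewise in $[-\infty,L]$. By continuity of the gates, its limit shows that $G$ is accepted.
\end{proof}

\section{Random restrictions of real functions}\label{sec:switch}

Throughout this section $k\ge1$ and
\[
\delta:=2^{-2\cdot10^6},\qquad p_0:=2^{-200k},\qquad\vartheta:=100^{-k}.
\]

\subsection{Cells}
For $i\in[k]$ let $K_i$ be a finite group, and let $M_i\ge\delta^{-4}$ be a multiple of $10$. Put
\[
\Omega_i:=([M_i]\times K_i)^{M_i},\qquad\Omega:=\Omega_1\times\dots\times\Omega_k.
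\]
A point $x\in\Omega$ carries a symbol $x_{i,a}\in[M_i]\times K_i$ in each \emph{slot} $(i,a)$, $a\in[M_i]$. We call the two components of a symbol its index and its group element.

A \emph{cell} of $\Omega_i$ is given by a \emph{chosen slot} $a_i\in[M_i]$, a symbol $(j_i,b_i)$, and \emph{tables} $w_{i,a}\colon[M_i]\to K_i$ for $a\ne a_i$. It is the set
\[
C_i:=\{x_i\colon x_{i,a_i}=(j_i,b_i),\ x_{i,a}\in\operatorname{graph}w_{i,a}\text{ for all }a\ne a_i\}.
\]
For $\xi\in K_i$, the cell $C_i\xi$ is obtained by replacing $b_i$ with $b_i\xi$. A cell of $\Omega$ is a product $C=C_1\times\dots\times C_k$.

Under $\PP$, the cell $C$ is uniformly random and $x$ is uniform in $C$. Then $x$ has the uniform law $\mu$ on $\Omega$ and is independent of the chosen slots. The pairs $(C_i,x_i)$ are independent. We write $\mu_C$ for the uniform law on $C$.

The first lemma gives a variable that separates $C$ from $x$ and reveals little about either one when the other is known.

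\begin{lemma}\label{lem:V}
There is a random variable $V$ such that $C$ and $x$ are conditionally independent given $V$ and the following holds. Let $\mathcal A$ be an event determined by $(C,x)$, with $\PP(\mathcal A)=e^{-t}$, and let $\pi:=\PP(\cdot\mid\mathcal A)$. Then
\[
D_{V|C}(\pi\|\PP)\le\frac t5,\qquad D_{V|x}(\pi\|\PP)\le\frac t{10}+k\log10.
\]
\end{lemma}

\begin{proof}
Let $R$ contain the chosen slots, and every other slot independently with probability $1/10$. For each slot $(i,a)\notin R$ choose independently a uniform set $J_{i,a}\subset[M_i]$ of size $M_i/10$ containing the index of $x_{i,a}$. The variable $V$ records $R$, the symbols of $x$ in the slots of $R$, and the sets $J_{i,a}$ and restrictions $w_{i,a}|_{J_{i,a}}$ for the other slots.

If a cell and a point are each compatible with a value of $V$, then the point lies in the cell, and the probability of the triple depends only on that value. This gives the conditional independence. Note also that $D(\pi\|\PP)=t$, and that the law of $V$ given $(C,x)$ is the same under $\pi$ and $\PP$.

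Fix $C$. Under $\PP$ the indices in the unchosen slots are independent and uniform. The variable $V$ amounts to passing each index $j\in[M]$, where $M=M_i$, through its own channel. This channel outputs $j$ with probability $1/10$, and otherwise a random set $J\ni j$. If $j$ has law $\rho$, then $J$ has density $10\rho(J)$ with respect to the uniform law on sets of size $M/10$. Its relative entropy is at most the variance of this density, which is
\[
\frac{9M}{M-1}\sum_j\Big(\rho_j-\frac1M\Big)^2\le\frac{10}{\log M-1}\,D(\rho\|\mathrm{unif})\le\frac1{10}D(\rho\|\mathrm{unif}).
\]
Here we used that $(y\log y-y+1)/(y-1)^2$ is decreasing, and hence is at least $(\log M-1)/M$ on $[0,M]$. Each channel therefore contracts relative entropy by a factor $1/5$, and tensorization gives the first bound.

Now fix $x$, and let $R_i$ be the part of $R$ in coordinate $i$. Given the chosen slots, the probability of a particular value of $R$ is the same for all choices that this value contains. So the likelihood ratio of $R$ is at most $\prod_iM_i/|R_i|$. Under $\pi$, the variable $|R_i|-1$ is binomial with parameters $M_i-1$ and $1/10$, whence $\E_\pi(M_i/|R_i|)\le10$. Thus $R$ contributes at most $k\log10$ to the relative entropy. The sets $J_{i,a}$ contribute nothing.

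It remains to count the recorded table entries that are not determined by $x$. Under $\PP$ they are independent and uniform, also given the chosen slots. By convexity, conditioning on the chosen slots can only increase their contribution. After this conditioning the set of recorded positions is independent of the tables, and it contains each undetermined position with probability at most $1/10$. By Shearer's inequality the contribution, averaged over $x$, is at most $t/10$.
\end{proof}

\begin{lemma}\label{lem:triangle}
Let $r$ be a real function of points and $r'$ a real function of cells, and let $T:=\{r(x)\ge r'(C)\}$. For $0<p\le p_0$ the event
\[
\mathcal A:=T\cap\{\PP(T\mid C)\le p\}\cap\{\PP(T\mid x)\le p^{0.9}\}
\]
has probability at most $p^{1.2}$.
\end{lemma}

\begin{proof}
Assume that $\PP(\mathcal A)=e^{-t}>0$ and use Lemma~\ref{lem:V}. Let $(C^*,x^*)$ be a conditionally independent copy of $(C,x)$ given $V$, and set
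\[
u:=\PP(r(x^*)\ge r(x)\mid V,x),\qquad u':=\PP(r'(C^*)\le r'(C)\mid V,C).
\]
Given $V$, these variables are independent, and each stochastically dominates a uniform variable on $[0,1]$. So $\E(uu')^{-10/11}\le11^2$, and Gibbs' inequality yields
\begin{equation}\label{eq:uu}
\E_\pi\log\frac1{uu'}\le1.1\,t+6.
\end{equation}

On $T$ we have $u\le\varphi:=\PP(r(x^*)\ge r'(C)\mid V,C)$. Conditional independence gives $\E(\varphi\mid C)=\PP(T\mid C)$. We apply Gibbs' inequality conditionally on $C$, and argue symmetrically for $u'$, to get
\[
\E_\pi\log u\le\log p+\frac t5,\qquad
\E_\pi\log u'\le0.9\log p+\frac t{10}+k\log10.
\]
Together with~\eqref{eq:uu} this gives $1.9\log(1/p)\le1.4\,t+9k$. Since $\log(1/p)\ge100k$, we conclude that $t\ge1.2\log(1/p)$.
\end{proof}

\subsection{Thick sets and thick functions}

\begin{defn}
A set $O\subset\Omega$ is \emph{thick} if every $x\in O$ satisfies
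\begin{equation}\label{eq:thick}
\E\left(\frac{\one\{\mu_C(O)\le p_0\}}{\mu_C(O)}\ \Big|\ x\right)\le\vartheta.
\end{equation}
A function $f\colon\Omega\to\R$ is thick if all the sets $\{f\ge\lambda\}$ are thick.
\end{defn}

The whole space is thick. Unions of thick sets are thick, since the left side of~\eqref{eq:thick} does not increase when $O$ grows. It will be essential that $p_0$ and $\vartheta$ do not depend on the numbers $M_i$.

\begin{lemma}\label{lem:thick}
If $X\subset\Omega$ has no nonempty thick subset, then $\mu(X)\le\vartheta$.
\end{lemma}

\begin{proof}
Remove the points of $X$ one at a time, always taking a point that violates~\eqref{eq:thick} for the current set. Let $r(x)\ge1$ be the time at which $x$ is removed, and put $r=0$ outside $X$. For $p\in\{p_0,p_0/2,p_0/4,\dots\}$ let $r_p(C)$ be the least integer $j\ge1$ with $\mu_C\{r\ge j\}\le p$. Set
\[
T_p:=\{r(x)\ge r_p(C)\},\qquad d_p(x):=\PP(T_p\mid x).
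\]
Then $\PP(T_p\mid C)\le p$, so $\mu\{d_p>p^{0.9}\}\le p^{0.1}$. By Lemma~\ref{lem:triangle},
\[
\E\big(d_p\one\{d_p\le p^{0.9}\}\big)\le p^{1.2}.
\]
Therefore $\mu\{d_p>p^{1.1}\}\le2p^{0.1}$.

For $x\in X$, the event $T_p$ says that the set from which $x$ was removed has $\mu_C$-measure at most $p$. The violation of~\eqref{eq:thick} thus implies $\sum_p2d_p(x)/p>\vartheta$. But
\[
\sum_p2p^{0.1}\le30\cdot2^{-20k}\le\vartheta.
\]
So every $x\in X$ has $d_p(x)>p^{1.1}$ for some $p$, and $\mu(X)\le\sum_p2p^{0.1}\le\vartheta$.
\end{proof}

For $f\colon\Omega\to\R$ define
\[
f^\circ(x):=\max\big\{\min_Of\colon O\text{ is thick and }x\in O\big\}.
\]

\begin{lemma}\label{lem:interior}
The map $f\mapsto f^\circ$ preserves order. The function $f^\circ$ is thick, satisfies $\min f\le f^\circ\le f$, and differs from $f$ on a set of measure at most $\vartheta$.
\end{lemma}

\begin{proof}
The set $\{f^\circ\ge\lambda\}$ is the union of the thick subsets of $\{f\ge\lambda\}$. This gives all the claims but the last. In any nonempty thick set $O$, a point minimizing $f$ on $O$ satisfies $f^\circ=f$. Hence $\{f^\circ\ne f\}$ has no nonempty thick subset, and Lemma~\ref{lem:thick} applies.
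\end{proof}

\subsection{Short certificates}
We first treat a single coordinate and drop the index $i$.

\begin{lemma}\label{lem:split}
Let $H\subset K$ be a subgroup with $M\ge32|H|\delta^{-4}$, and let $\varphi$ be a real function on $([M]\times K)^M$. The event
\[
E:=\Big\{\min_{\xi\in H}\max_{C\xi}\varphi<\varphi(x)\Big\}
\]
is a union $E'\cup E''$ of events determined by $(C,x)$ such that $\PP(E'\mid C)\le\delta$ and $\PP(E''\mid x)\le\delta$ everywhere.
\end{lemma}

\begin{proof}
We claim that every function $\psi$ of $x$ satisfies
\begin{equation}\label{eq:var}
\Var\E(\psi\mid C)\le\frac2M\Var\psi.
\end{equation}
Averaging a function of one symbol over the graph of a random table multiplies its variance by at most $1/M$. Decompose $\psi-\E\psi=\sum_{A\ne\emptyset}\psi_A$, where $\psi_A$ depends only on the slots in $A$ and has mean zero in each of them. Given the chosen slot $a$, the functions $\E(\psi_A\mid C)$ are orthogonal, with squared norms at most $M^{-|A\setminus\{a\}|}\|\psi_A\|^2$. Averaging over $a$ gives~\eqref{eq:var}.

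Let $\lambda$ be the largest number with $\mu\{\varphi\ge\lambda\}\ge\delta^2/4$. Each $C\xi$ has the same law as $C$. By~\eqref{eq:var} and Chebyshev's inequality, it misses $\{\varphi\ge\lambda\}$ with probability at most $8/(M\delta^2)$. On $E$, either some $C\xi$ misses this set or $\varphi(x)>\lambda$. Hence $\PP(E)\le\delta^2/2$.

Now remove pairs $(C,x)$ from $E$ as follows. If the remaining event has conditional probability in $(0,\delta]$ given some cell, move all remaining pairs with that cell to $E'$. If this holds given some point, move all remaining pairs with that point to $E''$. We must show that nothing is left at the end.

Suppose that an event of probability $q>0$ is left. Let $Z$ and $X$ be the sets of cells and points that occur in it, and put $y:=(\PP(C\in Z)\mu(X))^{1/2}$. Since no move is possible, $q>\delta y$. On the other hand, \eqref{eq:var} and the Cauchy--Schwarz inequality give
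\[
q\le\PP(C\in Z,\ x\in X)\le y^2+\sqrt{2/M}\,y\le y^2+\delta y/2.
\]
So $y>\delta/2$ and $q>\delta^2/2$, a contradiction.
\end{proof}

For the rest of the section, let $H_i\subset K_i$ be subgroups such that
\begin{equation}\label{eq:H}
H_i\text{ depends only on }a_1,\dots,a_{i-1},\qquad M_i\ge32|H_i|\delta^{-4}.
\end{equation}
The next proof eliminates one coordinate at a time, as in the Sauer--Shelah lemma~\cite{Sau}.

\begin{lemma}\label{lem:label}
Let $f\colon\Omega\to\R$ and $\ell\ge0$. With probability at least $1-3^k\delta^{\ell/2}$ there is a set $B\subset[k]$ with $|B|\le\ell$ such that $\max_{C\xi}f\ge f(x)$ for all $\xi\in\prod H_i$ that are trivial on $B$.
\end{lemma}

\begin{proof}
For a fixed set $B$, put $f_0:=f$ and define functions of $x_{>i}$ by
\[
f_i(x_{>i}):=
\begin{cases}
\max_{C_i}f_{i-1}(\cdot,x_{>i}),&i\in B,\\
\min_{\xi\in H_i}\max_{C_i\xi}f_{i-1}(\cdot,x_{>i}),&i\notin B.
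\end{cases}
\]
The function $f_i$ is determined by $B\cap[i]$ and $C_{\le i}$. Let $E_i$ be the event of Lemma~\ref{lem:split} for the pair $(C_i,x_i)$, the group $H_i$ and the function $\varphi=f_{i-1}(\cdot,x_{>i})$. Both the group and the function are determined by $(C_{<i},x_{>i})$. For each value of $(C_{<i},x_{>i})$ fix a splitting $E_i=E_i'\cup E_i''$.

Given $C$, reveal $x_k,\dots,x_1$ in this order. This shows that any $j$ of the events $E_i'$ occur together with probability at most $\delta^j$. Given $x$, reveal $C_1,\dots,C_k$. This shows the same for the events $E_i''$.

Now choose $B$ from $(C,x)$: for $i=1,\dots,k$ in turn, put $i$ in $B$ exactly when $E_i$ occurs. Then $f_i(x_{>i})\ge f_{i-1}(x_{\ge i})$ at each step, so $f_k\ge f(x)$. Also $f_k\le\max_{C\xi}f$ for every $\xi$ as in the statement. If $|B|>\ell$, then $B$ splits into a part on which the $E_i'$ occur and a part on which the $E_i''$ occur, and one part has more than $\ell/2$ elements. A union bound over the $3^k$ pairs of disjoint subsets of $[k]$ finishes the proof.
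\end{proof}

Let $\tau_i\in H_i$ satisfy $\tau_i^5=1$ and depend only on $a_1,\dots,a_k$. For $\alpha\in\Z_5^k$ put
\[
C^\alpha:=C_1\tau_1^{\alpha_1}\times\dots\times C_k\tau_k^{\alpha_k}.
\]
This cell has the same law and the same chosen slots as $C$, and $(C^\alpha)^{\alpha'}=C^{\alpha+\alpha'}$.

\begin{prop}[Switching lemma]\label{prop:switch}
Let $f$ be thick, let $\ell\ge k/4000$, and set $\bar f(\alpha):=\max_{C^\alpha}f$. With probability at least $1-2\cdot5^k\vartheta$, every $\alpha\in\Z_5^k$ lies in a subcube of codimension at most $\ell$ on which $\bar f\ge\bar f(\alpha)$.
\end{prop}

We call such a subcube a \emph{certificate} for $\bar f$ at $\alpha$.

\begin{proof}
It suffices to bound by $2\vartheta$ the probability that $\alpha=0$ has no certificate. Let $X_C$ be the set of maximizers of $f$ on $C$. If $x\in X_C$, then $X_C=C\cap\{f\ge f(x)\}$. Conditioning on $x$ and using thickness, we get
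\[
\PP(\mu_C(X_C)\le p_0)=\E\,\frac{\one\{x\in X_C,\ \mu_C(X_C)\le p_0\}}{\mu_C(X_C)}\le\vartheta.
\]
If $0$ has no certificate, the conclusion of Lemma~\ref{lem:label} fails for every $x\in X_C$. So the probability that $0$ has no certificate while $\mu_C(X_C)>p_0$ is at most
\[
3^k\delta^{\ell/2}/p_0\le(3\cdot2^{-50})^k\le\vartheta.\qedhere
\]
\end{proof}

\section{A pigeonhole game inside the assignment problem}\label{sec:game}

\subsection{The game}
Let $d\ge1000$ and $\ell:=\lfloor d/1000\rfloor$. Take a bipartite multigraph $\Gamma$ with sides $P,Q$ of size $d$ which is a union of five perfect matchings, labelled by $\Z_5$. We require that any $j\le d/30$ vertices on one side have at least $2j$ neighbours. Five random matchings fail to have this property with probability at most
\[
2\sum_{1\le j\le d/30}\binom dj\binom d{2j}\Big(\frac{2j}d\Big)^{5j}\le2\sum_{1\le j\le d/30}\Big(\frac{8e^3j^2}{d^2}\Big)^j<1,
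\]
so $\Gamma$ exists. Choose greedily a set $Q_0\subset Q$ of $\ell$ vertices, no two of which have a common neighbour. Number the $k:=2d-\ell$ vertices of $\Gamma_0:=\Gamma-Q_0$ by $[k]$, with those of $P$ first. Note that $\ell\ge k/4000$.

Given $\zeta\in\Z_5^k$, a vertex $i$ \emph{selects} its edge with label $\zeta_i$. The vertices of $Q_0$ select nothing. An edge is \emph{violated} by $\zeta$ if exactly one of its endpoints selects it.

\begin{defn}
A subcube of $\Z_5^k$ is \emph{safe} if any set of at most $5\ell$ vertices of $\Gamma_0$ is covered by a matching of $\Gamma_0$ that contains all the edges selected by the fixed coordinates.
\end{defn}

A subcube containing a safe subcube is safe.

\begin{lemma}\label{lem:safe}
The following assertions hold.
\begin{enumerate}
\item The whole cube is safe.
\item If $S$ is safe, $p\in P$ and $q\in Q$, then some $\zeta\in S$ violates no edge between $p$ and $q$.
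\item Let $S,S'$ have codimension at most $2\ell$, and let $S'-S$ be safe. Then $S'-\alpha$ is safe for some $\alpha\in S$, and $\beta-S$ is safe for some $\beta\in S'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) A set of $j\le5\ell$ vertices on one side of $\Gamma_0$ has at least $2j$ neighbours in $\Gamma$, and at most $j$ of them lie in $Q_0$.

(2) Cover $\{p,q\}\setminus Q_0$ by a matching as in the definition, and let these vertices select their edges in that matching.

(3) It suffices to show that in a safe subcube of codimension less than $2\ell$, any free coordinate $i$ can be fixed so that the result is safe. We can then fix, one by one, the coordinates that are fixed in $S'$ and free in $S$, or the other way round.

Delete from $\Gamma_0$ the endpoints of the selected edges. In total at most $5\ell$ vertices of $\Gamma$ are now missing. In the remaining graph, Hall's condition holds for sets of size $j\le5\ell$ by safety. It holds for $5\ell<j\le d/30$ because $2j-5\ell\ge j$. So any $25\ell+1\le d/30$ vertices of $\Gamma_0$ are covered by a matching containing the selected edges.

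Suppose that each value $t\in\Z_5$ of $\zeta_i$ gives an unsafe subcube, as witnessed by a set $U_t$. Cover $\{i\}\cup\bigcup_tU_t$ by a matching as above. If its edge at $i$ has label $t$, then $U_t$ is not a witness, a contradiction.
\end{proof}

\subsection{A family of matchings}
Fix the absolute constants
\[
M:=160\,\delta^{-4},\qquad M':=(5M)!\,M,\qquad m:=5^{M-1},
\]
and assume that $n\ge N_1+N_2$, where $N_1:=5dM'Mm$ and $N_2:=5kMm$.

Let $\Omega$ be the space of Section~\ref{sec:switch} with
\begin{align*}
M_p&=M',& K_p&=\Sym(\Z_5\times[M])&&\text{for }p\in P,\\
M_q&=M,& K_q&=\Sym(\Z_5\times[M'])&&\text{for }q\in Q\setminus Q_0.
\end{align*}
A \emph{wire} is a tuple $(e,a,a',\nu)$, where $e$ is an edge of $\Gamma$, $a\in[M']$, $a'\in[M]$ and $\nu\in[m]$. We number the wires by $[N_1]$. A point $x\in\Omega$ defines two permutations $\lambda_x,\rho_x$ of the wires.
\begin{itemize}
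\item For fixed $p,a,\nu$, the wires $(e,a,a',\nu)$ with $e$ incident to $p$ are indexed by the label of $e$ and by $a'$. They are permuted by $\lambda_x$ according to the group element of $x_{p,a}$.
\item For fixed $q,a',\nu$, the wires $(e,a,a',\nu)$ with $e$ incident to $q$ are indexed by the label of $e$ and by $a$. They are permuted by $\rho_x$ according to the group element of $x_{q,a'}$, or are left in place if $q\in Q_0$.
\end{itemize}
We obtain a perfect matching
\[
\Pi_x:=\{(\lambda_x(\omega),\rho_x(\omega))\colon\omega\in[N_1]\}\cup\{(i,i)\colon N_1<i\le n\}.
\]

Let $C$ be a cell of $\Omega$, and put $a_q:=1$ for $q\in Q_0$. The wires $(e,a_p,a_q,\nu)$, where $e$ joins $p$ to $q$, are called \emph{live}. For each vertex $i$ of $\Gamma_0$, let $\tau_i\in K_i$ be the $5$-cycle that sends the live wire at $i$ with label $t$ to the one with label $t+1$, for each $\nu$. Take $H_p:=K_p$ and $H_q:=\langle\tau_q\rangle$. Since $\tau_q$ depends only on the chosen slots in $P$, condition~\eqref{eq:H} holds.

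Let $\mathcal R_{p,t}$ be the image under $\lambda_x$ of the $m$ live wires at $p$ with label $t$. This set of rows is the same for all $x\in C$. Define the sets of columns $\mathcal C_{q,t}$, $q\in Q$, in the same way using $\rho_x$. For $x\in C^\alpha$, and for an edge with label $t$ from $p$ to $q$,
\begin{equation}\label{eq:live}
\Pi_x\ \text{matches}\ \mathcal R_{p,t+\alpha_p}\ \text{with}\ \mathcal C_{q,t+\alpha_q},
\end{equation}
where $\alpha_q:=0$ for $q\in Q_0$. The other rows and columns in $[N_1]$ are matched among themselves.

\subsection{A family of colourings}
Let $\tilde\Omega$ be the space of Section~\ref{sec:switch} with $M_i=M$ and $K_i=H_i=\Z_5$ for all $i$. We write $\Z_5$ additively and take its generator $1$ for $\tau_i$.

To each slot assign its own \emph{block} of $5^M$ rows and $5^M$ columns, both indexed by $u\in\Z_5^M$. This uses $N_2$ rows and $N_2$ columns, and we call the others \emph{spare}. A point $y\in\tilde\Omega$ defines a colouring of the rows and columns in red and blue. In the block of a slot $(i,a)$ with $y_{i,a}=(j,b)$:
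\begin{itemize}
\item if $i\in P$, row $u$ is red when $u_j=b$, and column $u$ is red when $u_j=0$;
\item if $i\in Q\setminus Q_0$, row $u$ is red when $u_j=0$, and column $u$ is red when $u_j=b$.
\end{itemize}
A fixed set of $\ell m$ spare rows is also red, and everything else is blue. Thus there are $\ell m$ more red rows than red columns. Let $G_y\subset[n]^2$ be the set of pairs whose row and column have the same colour.

The group $\mathfrak S:=\Sym([n])\times\Sym([n])$ acts on $[n]^2$ by permuting rows and columns.

\begin{lemma}\label{lem:align}
For all cells $C$ of $\Omega$ and $\tilde C$ of $\tilde\Omega$ there is $\phi\in\mathfrak S$ with the following property. Let $x\in C^\alpha$ and $y\in\tilde C^\beta$, and let $(i,j)\in\Pi_x$ satisfy $\phi(i,j)\notin G_y$. Then $i\in\bigcup_t\mathcal R_{p,t}$ and $j\in\bigcup_t\mathcal C_{q,t}$ for some $p,q$, and $\beta-\alpha$ violates an edge between $p$ and $q$.
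\end{lemma}

\begin{proof}
Let $(j_i,b_i)$ be the symbols of $\tilde C$ in its chosen slots. Send $\mathcal R_{p,t}$ to the $m$ rows with $u_{j_p}=b_p+t$ in the chosen block of $p$. For $q\notin Q_0$, send $\mathcal C_{q,t}$ to the $m$ columns with $u_{j_q}=b_q+t$ in the chosen block of $q$. Send all other rows and columns in $[N_1]$ to blue spare ones. There are enough of these because $n\ge N_1+N_2$.

For $y\in\tilde C^\beta$, the image of $\mathcal R_{p,t}$ is red exactly when $t=\beta_p$. The image of $\mathcal C_{q,t}$ is red exactly when $q\notin Q_0$ and $t=\beta_q$. By~\eqref{eq:live}, the assertion holds for the pairs of $\Pi_x$ in $[N_1]^2$.

It remains to place the pairs $(i,i)$ with $i>N_1$. For this we match the unused rows and columns so that matched ones have the same colour for all $\beta$ and all $y\in\tilde C^\beta$. In an unchosen block with table $w\in\Z_5^M$, match row $u+w$ with column $u$ if the block belongs to $P$, and row $u$ with column $u+w$ otherwise.

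What is left are spare rows and columns, the columns of the chosen blocks of $P$, and the rows of the chosen blocks of $Q\setminus Q_0$. Their colours do not depend on $\beta$ or $y$. Among them are $\ell m+(d-\ell)m$ red rows and $dm$ red columns, and there are equally many rows and columns in all. So they too can be matched by colour.
\end{proof}

\section{The size of exact formulations}

\subsection{The lower bound}

\begin{thm}\label{thm:main}
There is $\varepsilon>0$ such that the following holds for all large $n$. If a nonexpansive system of size at most $2^{\varepsilon n}$ accepts every perfect matching, then it accepts $(A\times B)\cup(A^c\times B^c)$ for some $A,B\subset[n]$ with $|A|\ge|B|+\varepsilon n$.
\end{thm}

\begin{proof}
Use Section~\ref{sec:game} with $d:=\lfloor n/(5M'Mm+10Mm)\rfloor$. For small $\varepsilon$ and large $n$, we have $\ell m\ge\varepsilon n$, and the normal form of the system has at most $2^k$ variables. Suppose that none of the graphs $\sigma'G_y$, with $\sigma'\in\mathfrak S$ and $y\in\tilde\Omega$, is accepted. Fix $\eta$ as in Lemma~\ref{lem:fixed}.

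\emph{Step 1: thick approximate solutions.}
Fix $\sigma\in\mathfrak S$. Consider the complete lattice of families $f=(f_v)_v$ of functions $\Omega\to I_\eta$, indexed by the variables. Define a map on it by replacing each $f_v$ with
\[
\big(x\mapsto\Psi_1^{\sigma\Pi_x}(f(x))_v\big)^\circ.
\]
By Lemma~\ref{lem:interior} this map preserves order, so it has a fixed point $f=f^\sigma$. Each $f_v$ is thick, and
\begin{equation}\label{eq:sub}
f(x)\le\Psi_1^{\sigma\Pi_x}(f(x))\quad\text{for all }x\in\Omega.
\end{equation}
Equality holds outside a set of measure at most $2^k\vartheta$. Where it holds, $f_\out(x)\ge0$ by Lemma~\ref{lem:fixed}(1).

In the same way, using the operation $g\mapsto-(-g)^\circ$, we find for each $\sigma'\in\mathfrak S$ a family $g=g^{\sigma'}$ of functions $\tilde\Omega\to I_\eta$ such that each $-g_v$ is thick and
\begin{equation}\label{eq:super}
g(y)\ge\Psi_2^{\sigma'G_y}(g(y))\quad\text{for all }y\in\tilde\Omega.
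\end{equation}
By Lemma~\ref{lem:fixed}(2), $g_\out<0$ outside a set of measure at most $2^k\vartheta$.

\emph{Step 2: a good pair of cells.}
Choose $C$, $\tilde C$ and $\sigma'$ independently and uniformly. Put $\sigma:=\sigma'\phi$, with $\phi$ from Lemma~\ref{lem:align}. Then $\sigma$ is independent of $C$, and $\sigma'$ is independent of $\tilde C$. For $f=f^\sigma$ and $g=g^{\sigma'}$ set
\[
\bar f_v(\alpha):=\max_{C^\alpha}f_v,\qquad\bar g_v(\beta):=\min_{\tilde C^\beta}g_v.
\]
A random cell is contained in a given set with probability at most the measure of that set. Combining this with Proposition~\ref{prop:switch}, we see that the following hold with probability at least $1-6\cdot10^k\vartheta>0$:
\begin{enumerate}
\item[(a)] $\bar f_\out\ge0>\bar g_\out$ on all of $\Z_5^k$;
\item[(b)] all the functions $\bar f_v$ and $-\bar g_v$ have certificates at every point.
\end{enumerate}
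Fix such an outcome.

\emph{Step 3: a maximum principle.}
Call $(S,S')$ a \emph{safe pair} if $S,S'$ are subcubes of codimension at most $\ell$ and $S'-S$ is safe. Choose a variable $v$ and a safe pair that maximize
\[
\Delta:=\min_S\bar f_v-\max_{S'}\bar g_v.
\]
By (a) and Lemma~\ref{lem:safe}(1), $\Delta>0$.

Suppose first that $v$ is an input $e\in[n]^2$. For all $\alpha\in S$ and $\beta\in S'$ there are $x\in C^\alpha$ and $y\in\tilde C^\beta$ with $f_e(x)>g_e(y)$. By~\eqref{eq:sub} and~\eqref{eq:super}, $e\in\sigma\Pi_x$ and $e\notin\sigma'G_y$. So Lemma~\ref{lem:align} applies to $\sigma^{-1}e$, and the vertices $p,q$ that it provides do not depend on $\alpha,\beta$. Thus every point of $S'-S$ violates an edge between $p$ and $q$. This contradicts Lemma~\ref{lem:safe}(2).

Hence $v$ has a gate, with arguments $v_1,v_2$. By Lemma~\ref{lem:safe}(3), choose $\alpha\in S$ such that $S'-\alpha$ is safe. For $i=1,2$ let $S_i$ be a certificate for $\bar f_{v_i}$ at $\alpha$. The subcube $S'-(S_1\cap S_2)$ contains $S'-\alpha$, so it is safe. By Lemma~\ref{lem:safe}(3) again, there is $\beta\in S'$ such that $\beta-(S_1\cap S_2)$ is safe. Let $S_i'$ be a certificate for $-\bar g_{v_i}$ at $\beta$. Then $(S_i,S_i')$ is a safe pair, and the maximality of $\Delta$ gives
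\[
\bar f_{v_i}(\alpha)-\bar g_{v_i}(\beta)\le\Delta,\qquad i=1,2.
\]

Take $x\in C^\alpha$ and $y\in\tilde C^\beta$ with $f_v(x)=\bar f_v(\alpha)$ and $g_v(y)=\bar g_v(\beta)$. Then
\[
f_v(x)\ge g_v(y)+\Delta,\qquad f_{v_i}(x)\le g_{v_i}(y)+\Delta\quad(i=1,2).
\]
In particular $f_v(x)>-1/\eta$ and $g_v(y)<L$, so the truncation in~\eqref{eq:sub} and~\eqref{eq:super} may be dropped at $v$. Since $F_v$ is a gate,
\[
f_v(x)\le F_v(f(x))+\eta\le F_v(g(y))+\Delta+\eta\le g_v(y)+\Delta-\eta.
\]
This contradiction proves the theorem.
\end{proof}

\subsection{Consequences for transportation problems}

\begin{cor}\label{cor:xc}
The least size of a max-plus linear program, of a max-plus semidefinite program, and of a nonexpansive system with value $b(c)$ for all $c\ge0$ is $2^{\Theta(n)}$. The same holds for the least size of a description of $\mathcal B_n$ of any of these kinds.
\end{cor}

\begin{proof}
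A description of $\mathcal B_n$ has value $b(c)$, and Example~\ref{ex:upper} gives the upper bound. Conversely, take a nonexpansive system with value $b(c)$. Add a new matrix of variables $h'$ and the inequalities
\[
h_e\le\max\{-1,\min(h'_e,1)\}.
\]
For $G\subset[n]^2$ let $c^G$ equal $0$ on $G$ and $2$ elsewhere. With $h'$ as its matrix, the new system accepts $G$ exactly when the old one admits a matrix of $c^G$-cost at most $1$. Since $b(c^G)\in\{0,2\}$, this happens exactly when $G$ contains a perfect matching. The graphs in the conclusion of Theorem~\ref{thm:main} contain none, so the size is $2^{\Omega(n)}$.
\end{proof}

\begin{cor}\label{cor:metric}
Let $n$ be large, and let a nonexpansive system of size at most $2^{\varepsilon n}$ admit only tropical plans, among them all perfect matching plans. Then there are $x_i,y_j\in\{0,1\}$ such that its value at $c_{ij}=|x_i-y_j|$ is $0$, although every bijection moves at least $\varepsilon n$ points by distance $1$.
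\end{cor}

\begin{proof}
Take for $(x_i)$ and $(y_j)$ the indicators of the sets $A$ and $B$ in Theorem~\ref{thm:main}.
\end{proof}

A monotone real circuit~\cite{Pud} has Boolean inputs and output, and may use arbitrary nondecreasing real functions of two arguments.

\begin{cor}\label{cor:circuits}
Every monotone Boolean or real circuit that decides whether a subgraph of $K_{n,n}$ has a perfect matching has size $2^{\Omega(n)}$.
\end{cor}

\begin{proof}
Encode the input bits by $-1$ and $0$, through the gate $\max\{-1,\min(h_e,0)\}$. Proceed from the inputs. Restrict each operation $F$ to the finite grid formed by the values of its two arguments, and rescale its values so that their diameter is smaller than every gap in this grid. The formula
\[
\min_{(a',b')\text{ in the grid}}\big(F(a',b')+\max\{a-a',b-b',0\}\big)
\]
then extends $F$ to a gate. Bound each node above by its gate, and bound the output below by its accepting value. The resulting system accepts exactly the graphs that the circuit accepts, and Theorem~\ref{thm:main} applies.
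\end{proof}

\subsection{A remark on the Lipschitz constant}

\begin{remark}\label{rem:sharp}
Let $0<\kappa\le1$ and $n\ge2$, and number the perfect matchings by $[n!]$. For $e\in[n]^2$ let $Z_e$ be the set of numbers of the matchings that avoid $e$. Add to the marginal constraints one variable $z\ge1$ and the inequalities
\begin{align*}
z&\le z-\kappa\dist(z,[n!]),\\
z&\le z-\kappa\min\{\dist(z,Z_e),\max(-h_e,0)\},\qquad e\in[n]^2.
\end{align*}
They say that $z$ is the number of a perfect matching on which $h$ vanishes. So this system has size $O(n^2)$ and value $b(c)$. Its right-hand sides are nondecreasing and $(1+\kappa)$-Lipschitz in the maximum norm. The least size of an exact formulation thus drops from $2^{\Theta(n)}$ to $\Theta(n^2)$ as soon as the Lipschitz constant of the gates may exceed one.
\end{remark}

\end{document}
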